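# Generating Order Statistics from a Decreasing Hazard Rate

Claude

*Autonomous unpublished manuscript*

We study the exact generation of the $k$th largest of $n$ independent lifetimes, $k\le 2n/3$, when their common hazard rate $h$ is bounded and decreasing and nothing but $h$ can be evaluated. Running dynamic thinning once per lifetime takes time of order at least $n$. We show that the sample median can be generated in expected time $O(n^{1/3})$ whenever the lifetime has a finite logarithmic moment. Among generators that are exact for all bounded decreasing hazard rates, this order is optimal at every $h$ whose derivative is not almost everywhere zero below the population median. For the Pareto $(a)$ distribution we find the optimal order for all such $k$ and $n$, and we show that the least expected number of evaluations of $h$ for the maximum is asymptotic to $\log^2 n/(4a\log\log n)$.

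## 1. INTRODUCTION

Let $\mathcal D$ be the class of nonincreasing functions $h:[0,\infty)\to(0,\infty)$ for which $H(x)=\int_0^x h$ tends to infinity. A lifetime $X$ with hazard rate $h$ satisfies $P(X>x)=e^{-H(x)}$. Throughout, $X^*$ is the $k$th largest of $n$ independent copies of $X$, and

$$1\le k\le 2n/3,\qquad L=\log(n/k).$$

The smallest of $n$ lifetimes has hazard rate $nh$. This is the composition principle in Devroye [5], and it means that one run of his dynamic thinning algorithm simulates a series system. There is no such shortcut for a parallel system ($k=1$) or a $k$-out-of-$n$ system, because the hazard rate of $X^*$ involves the unavailable function $H$. We ask how many evaluations of $h$ these systems require.

### 1.1. Earlier Methods

If $H^{-1}$ is available, one inversion gives $X^*$. The fast generators for maxima in Devroye [4] and for order statistics in Hörmann and Derflinger [8] use the distribution function or tail probabilities. When only $h$ is given, we know of no published alternative to generating the whole sample by thinning (Lewis and Shedler [10]) or dynamic thinning [5].

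Started at a point $z$, dynamic thinning produces a copy of $X$ conditioned on $X>z$. Let $N(z)$ be its expected number of iterations. We will use the conditional logarithmic moment

$$\lambda(t)=E\big(\log_+(h(0)X)\mid H(X)>t\big).$$

It is nondecreasing in $t$, and $\lambda(t)\le e^t\lambda$, where $\lambda=\lambda(0)$.

**FACT** ([5], Theorem 5): For $h\in\mathcal D$ and $p>2$, we have $N(0)\le 4p+2+2\lambda/\log(p-1)$.

Applying this to $h(z+\cdot)$ with $p=3$ gives

$$N(z)\le 14+3\lambda(H(z)).\tag{1}$$

Lower bounds for sampling from sorted or shape-constrained inputs appear in Bringmann and Panagiotou [1] and Chewi et al. [3]. They concern other sampling problems, but we also argue by altering the input where an algorithm has not looked.

### 1.2. The Model

A *generator* is a randomized algorithm that is given $n$ and $k$ and evaluates $h$ at points of its choice. For **every** $h\in\mathcal D$, it must halt almost surely with an output distributed as $X^*$. Its number of evaluations is $Q$.

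One unit of time is charged for an evaluation of $h$, a uniform variate, or an elementary operation on reals, including exp, log and truncation. Our upper bound is for the total time. Our lower bounds are for $Q$ alone.

### 1.3. The Parameters

The *area* of an interval with endpoints $y<y'$ is $(y'-y)(h(y)-h(y'))$. Put $z_0=0$ and $z_i=2^{i-1}/h(0)$ for $i\ge1$. Let $\ell_i$ and $R_i$ be the length and the area of $[z_{i-1},z_i)$. Let $I(t)$ be the number of $i\ge1$ with $H(z_i)\le t$, and define

$$A(t)=1+\Big(\sum_{i=1}^{I(t)}\sqrt{R_i}\Big)^2 .$$

We have $R_1\le1$ and $R_i\le2\ell_{i-1}h(z_{i-1})$ for $i\ge2$, so that $\sum_{i\le I(t)}R_i\le1+2t$. The definition of $\lambda(t)$ and the Cauchy–Schwarz inequality then give

$$I(t)\le1+2\lambda(t),\qquad A(t)\le1+(1+2t)I(t).\tag{2}$$

The cost of $X^*$ will be expressed through the function

$$\Phi(A,k)=\begin{cases}A/\log(eA/k),&k\le A,\\ (kA^2)^{1/3},&k\ge A.\end{cases}$$

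It is nondecreasing in both arguments, and $\Phi(A,k)/A$ is nonincreasing in $A$.

## 2. AN UPPER BOUND FOR THE EXPECTED TIME

**THEOREM 1:** There are a generator and a universal constant $C$ such that, for all $h\in\mathcal D$ and $1\le k\le 2n/3$, the expected time is at most

$$C\,\big(\Phi(A(4L+5),k)+\lambda(4L+5)\big).$$

In particular, by (2), the median ($k=\lceil n/2\rceil$, $n\ge2$) takes expected time $O\big(n^{1/3}(1+\lambda)^{2/3}+\lambda\big)$, uniformly over $\mathcal D$.

The generator needs no prior information about $h$. It builds a mesh and then uses one of two methods, according to the size of $k$. The constants in the second method are very large, and we make no practical claim for it.

### 2.1. The Mesh

A *mesh* is a partition of an interval $[0,z)$ into cells $[y,y')$. On each cell put $g=h(y')$ and $u=h(y)$, so that $g\le h\le u$. Let $G(x)=\int_0^xg$.

Let $I$ be the least integer with $\sum_{i\le I}\ell_ih(z_i)\ge2L+2$, and put

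$$z=z_I,\qquad B=900+\Big(\sum_{i\le I}\sqrt{R_i}\Big)^2 .$$

These are found in time $O(I)$. Since $2\ell_ih(z_i)\ge H(z_{i+1})-H(z_i)$ and $H(z_1)\le1$, the integer $I$ exists and $H(z)\le4L+5$. Hence

$$I\le1+2\lambda(4L+5),\qquad \Phi(B,k)\le900\,\Phi(A(4L+5),k).\tag{3}$$

**LEMMA 1:** Let $\Delta>0$ and $\varepsilon=\Delta^2/(900B)$. In time $O(I+B/\Delta)$ we can construct a mesh of $[0,z)$ with $m\le I+420B/\Delta$ cells such that:

1. each cell has area at most $\varepsilon$, and the total area is at most $\Delta$;
2. no cell is more than four times as long as its left neighbor;
3. $G(z)\ge2L+2$.

**PROOF:** Put $h(x)=h(0)$ for $x<0$. Start from the intervals $[z_{i-1},z_i)$, $i\le I$, and recursively bisect $[y,y+d)$ whenever

$$d\,\big(h(y-d/2)-h(y+d)\big)>\varepsilon .$$

Property 3 and the bound on each area are immediate.

Let $R_i'=R_i+2R_{i-1}$, with $R_0=0$. At depth $p$ in the $i$th interval, the enlarged intervals $[y-d/2,y+d)$ cover each point at most twice. The left sides of the tests at that depth therefore sum to at most $2^{1-p}R_i'$, and at most $\min(2^p,2^{1-p}R_i'/\varepsilon)$ bisections occur there. Since $\sum_{p\ge0}\min(2^p,w2^{-p})\le4\sqrt w$, the total number of bisections is at most

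$$4\sqrt{2/\varepsilon}\sum_i\sqrt{R_i'}\le14\sqrt{B/\varepsilon}=420B/\Delta .$$

A starting interval that is never bisected has area $R_i\le\sqrt{\varepsilon R_i}$. There are at most $28\sqrt{B/\varepsilon}$ other cells. The total area is thus at most $29\sqrt{\varepsilon B}\le\Delta$.

Ratios of lengths are powers of two. If a cell $[y,y+d)$ had a left neighbor of length at most $d/8$, then $[y-d/4,y)$ would have been bisected. This means $(d/4)(h(y-3d/8)-h(y))>\varepsilon$, which forces the bisection of $[y,y+d)$, a contradiction. ∎

### 2.2. Squeezed Thinning

By composition, $\min(X,z)$ is distributed as $W=\min(Y,Z)$, where $Y$ and $Z$ are independent, have hazard rates $g$ and $h-g$, and are truncated at $z$. The variable $Y$ costs no evaluations, and only the largest $Y$'s can matter.

> **(Main body)** Generate $n$ copies of $Y$ one at a time, in decreasing order, by inversion. For each, generate a Poisson process with rate $u-g$ on $[0,z)$ and retain each point with probability $(h-g)/(u-g)$. Let $Z$ be the first retained point, or $z$ if there is none, and set $W=\min(Y,Z)$.
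>
> **(Test)** After $k,2k,4k,\dots$ items, stop if the $k$th largest $W$ so far strictly exceeds the next $Y$. Stop in any case after $n$ items.
>
> **(Exit)** If the $k$th largest $W$ is less than $z$, return it. Otherwise, apply dynamic thinning from $z$ to each item with $W=z$, and return the $k$th largest result.

**LEMMA 2:** This method is exact for any mesh. Suppose that the mesh has $m$ cells and total area at most $\Delta$, and that $H(z)\ge L+2$. Put $\delta=H(z)-G(z)\le\Delta$. Apart from the construction of the mesh, the expected number of evaluations is at most $4k\Delta e^\delta+N(z)$, and the expected time is $O(m+k(1+\Delta)e^\delta+N(z))$.

**PROOF:** Every unprocessed item has a value of $W$ below the $k$th largest value found. This gives exactness.

Let $\nu$ be the number of items whose $Y$ is at least the $k$th largest of all $n$ values of $W$. At most $2\nu$ items are processed. Let $W'$ be the $k$th largest of $n-1$ copies of $W$. The $k$th smallest of $n-1$ uniforms has mean $k/n$, so

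$$E(\nu)\le nE\big(e^{-G(W')}\big)\le ne^\delta E\big(e^{-H(W')}\big)\le ne^\delta\big(k/n+e^{-H(z)}\big)\le2ke^\delta .$$

The decision to process an item is independent of its Poisson process, which has mean size at most $\Delta$. The main body therefore makes at most $4k\Delta e^\delta$ evaluations on average.

The number $K$ of items with $W=z$ is binomial, and

$$E(K\,1_{K\ge k})\le k\binom nk e^{-kH(z)}\le ke^{-k}\le1 .$$

The exit step thus costs at most $N(z)$ iterations on average.

For the time bound, generate uniform order statistics sequentially, invert $G$ in one sweep over the cells, and place the Poisson points by the alias method (see [6] for these techniques). The tests use linear-time selection. ∎

**PROOF OF THEOREM 1 WHEN $k\le B$:** Apply Lemmas 1 and 2 with $\Delta=1+\frac12\log(B/k)$. Then $B/\Delta\le2\Phi(B,k)$, and

$$k(1+\Delta)e^\Delta\le2e^2B\Delta e^{-\Delta}=O(B/\Delta).$$

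Now use (1) and (3). ∎

### 2.3. Penalized Inversion

Let $k>B\ge900$. We take the mesh of Lemma 1 with $\Delta=\frac1{10}(B/k)^{1/3}$. Then $m\le I+4200\,\Phi(B,k)$, and the cell areas $\alpha$ satisfy

$$\max\alpha\le k^{-1/2},\qquad\sum\alpha\le\tfrac1{10},\qquad\sum\alpha^2\le\tfrac1{100k}.\tag{4}$$

The plan is to estimate $H$ with random error of order $k^{-1/2}$, which is the spread of $H(X^*)$, and to remove the effect of that error exactly. Several ingredients are borrowed:

- the gain from adaptively stratifying a monotone integrand (Novak [12]);
- reverse-time martingales for the Bernoulli factory (Nacu and Peres [11], Łatuszyński et al. [9]);
- a randomly chosen level of accuracy (Rhee and Glynn [13]);
- a variance penalty, used by Ceperley and Dewing [2] for Gaussian noise.

Our noise has an unknown law. Log-concavity is what allows us to correct for it.

**The target.** The density of $H(X^*)$ is $p(t)=k\binom nk e^{-kt}(1-e^{-t})^{n-k}$, with mode $L$. For $t>0$ put

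$$V(t)=\log\frac{p(L)}{p(t)},\qquad r=r(t)=\frac{e^L-1}{e^t-1}.$$

Since $e^L-1\ge\frac12$, we have $e^t/(e^t-1)\le1+2r$. Differentiation gives

$$V'=k(1-r),\qquad V''=\frac{kre^t}{e^t-1}\le kr(1+2r),\qquad V'''=-V''\coth(t/2).\tag{5}$$

We will also need the bound

$$e^{-V}(1+r)^2\big(1+k(1-r)^2\big)\le4e^{23}e^{-\sqrt k\,|t-L|}.\tag{6}$$

To see it, put $y=\log r$ and $w=\sqrt k\,|y|$. From $1\le|dy/dt|\le1+2r$ we get $|y|\ge|t-L|$ and

$$|dV/dy|\ge k|1-r|/(1+2r)\ge k\min(|y|,1)/5 .$$

As $\sqrt k\ge30$, it follows that $V\ge\min(w^2/10,3w)\ge3w-23$. The other two factors in (6) have product at most $4(1+w^2)e^{4|y|}\le4e^{2w}$. This proves (6).

**The estimates.** A *sample of level* $j\ge0$ divides each cell into $2^j$ equal strata and draws one uniform point $y_S$ in each stratum $S$, independently. For $x<z$ put

$$H_j(x)=G(x)+\sum_S|S|\,(h-g)(y_S)\,1_{y_S\le x}.$$

The function $(h-g)1_{[0,x]}$ is nonincreasing on each cell, with values in $[0,u-g]$. By (4), it follows that $|H_j(x)-H(x)|\le2^{-j}/10$.

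For $j\ge1$, choose one point from each pair of sibling strata by a fair coin. This gives a sample of level $j-1$, whose estimate is

$$H_{j-1}(x)=H_j(x)+\xi,\qquad\xi=\sum_i\pm d_i .$$

The signs are independent and fair, and the numbers $d_i\ge0$ are determined by $x$ and the sample of level $j$. By the same monotonicity, the $d_i$ in a cell of area $\alpha$ sum to at most $2^{-j}\alpha$. Hence

$$|\xi|\le2^{-j}/10,\qquad s:=\sum d_i^2\le4^{-j}/(100k).\tag{7}$$

**The penalty.** Define

$$c_j=\frac{4^{-j}}{10k},\qquad\Psi_j=V+c_jV'^2,\qquad\psi_j(t)=e^{-\Psi_j(t)}\,1_{r(t)\le2^j},$$

with $\psi_j(t)=0$ for $t\le0$. Put $D_0(x)=\psi_0(H_0(x))$, and for $j\ge1$,

$$D_j(x)=\psi_j(H_j(x))-E_\pm\,\psi_{j-1}(H_j(x)+\xi),$$

where $E_\pm$ averages over the signs only. The expectations of the $D_j(x)$ telescope, so bounded convergence gives

$$\sum_{j\ge0}E\,D_j(x)=e^{-V(H(x))},\qquad0<x<z.\tag{8}$$

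**LEMMA 3:** Let $C_0=128e^{23}$. For every $j$, every sample of level $j$ and every $x<z$,

$$0\le D_j(x)\le\overline D_j(x):=C_04^{-j}e^{-\sqrt k\,|H_j(x)-L|}.$$

Given the sample, a coin with success probability $D_j(x)/\overline D_j(x)$ can be tossed in time $O(m2^j)$.

**PROOF:** The case $j=0$ follows from (6). Let $j\ge1$ and $t=H_j(x)$.

*Convexity.* By (5),

$$\Psi_j''=V''\big(1+2c_jV''-2c_jV'\coth(t/2)\big).$$

To the right of $L$ we have $0\le V'\coth(t/2)\le5k$. To the left of $L$ we have $0\le-V'\coth(t/2)\le2V''$. Thus, on $(0,\infty)$ and at every level,

$$0\le\Psi_j''\le V''(1+6c_jV'').\tag{9}$$

*The cutoff.* Put $v(t)=(e^t-1)/(e^L-1)=1/r(t)$. Whenever $|\xi|\le2^{-j}/10$,

$$|v(t+\xi)-v(t)|\le|e^\xi-1|\,(v(t)+2)\le2^{-j}(v(t)+2)/9 .$$

If $v(t)<2^{-j}$, then $v(t+\xi)<2^{1-j}$. Both terms of $D_j(x)$ then vanish, and we are done. We may therefore assume $r=r(t)\le2^j$. In that case the display shows that $t+\xi>0$ and $r(t+\xi)\le\frac32r$.

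*Positivity.* By (5), $V''(t)\le3k4^j$. Hence

$$\theta:=-\Psi_{j-1}'(t)=-V'(t)\big(1+2c_{j-1}V''(t)\big)$$

satisfies $|\theta|\le4|V'(t)|$. By (7),

$$1\le\Lambda:=E_\pm e^{\theta\xi}=\prod_i\cosh(\theta d_i)\le e^{s\theta^2/2}\le e^{3c_jV'(t)^2}.$$

The convex function $\Psi_{j-1}$ lies above its tangent at $t$, and $c_{j-1}-c_j=3c_j$. Therefore

$$\rho(\xi):=\frac{\Lambda e^{-\theta\xi}\,\psi_{j-1}(t+\xi)}{\psi_j(t)}\le\Lambda e^{-3c_jV'(t)^2}\le1 .$$

Let $E_\theta$ denote expectation under the tilted law of the signs, which has density $e^{\theta\xi}/\Lambda$. Then

$$D_j(x)=\psi_j(t)\,E_\theta(1-\rho(\xi))\ge0.\tag{10}$$

*The upper bound.* Suppose first that $r\le2^{j-2}$. Between $t$ and $t+\xi$, the function $r(\cdot)$ is at most $\frac32r\le2^{j-1}$, so the cutoff in $\psi_{j-1}$ is inactive. On that segment, (5) and (9) give $\Psi_{j-1}''\le2.8V''\le13k(1+r)^2$. By Taylor's formula and $\Lambda\ge1$,

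$$1-\rho\le-\log\rho\le7k(1+r)^2\xi^2+3c_jk^2(1-r)^2 .$$

If instead $r>2^{j-2}$, then $1-\rho\le1\le16\cdot4^{-j}r^2$. In both cases,

$$1-\rho(\xi)\le\tau(\xi):=16(1+r)^2\Big(k\xi^2+4^{-j}\big(1+k(1-r)^2\big)\Big).$$

Under the tilted law the signs remain independent, with means $\tanh(\theta d_i)$. Thus $E_\theta\xi^2\le s+s^2\theta^2$, and (7) gives $kE_\theta\xi^2\le4^{-j}(1+k(1-r)^2)$. Since $\psi_j\le e^{-V}$, inequality (6) yields

$$D_j(x)\le\psi_j(t)\,E_\theta\tau(\xi)\le\overline D_j(x).$$

*The coin.* Continue with probability $\psi_j(t)E_\theta\tau(\xi)/\overline D_j(x)$. Then draw the signs from the tilted law reweighted by $\tau(\xi)$, and report success with probability $(1-\rho(\xi))/\tau(\xi)$. By (10), the overall success probability is as claimed.

The function $\tau$ is quadratic. Its conditional mean given some of the signs depends only on their contribution to $\xi$ and on the mean and variance of the remainder. After one preliminary pass, the signs can therefore be drawn successively, in constant time each. ∎

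Our proposals will come from the function

$$q(x)=\sqrt k\,u(x)\,e^{-\sqrt k\,|H_j(x)-L|},\qquad0\le x<z .$$

**LEMMA 4:** For every sample of every level, $\int q\le23$.

**PROOF:** Put $w=k^{-1/2}$. For each integer $i$, the set $J$ on which $iw\le H_j-L<(i+1)w$ is an interval. Since $H_j-G$ is nondecreasing, $\int_Jg\le w$.

The value of $u$ on a cell equals the value of $g$ on its left neighbor. By property 2 of Lemma 1, the cells whose left neighbor lies inside $J$ contribute at most $4w$ to $\int_Ju$. At most two other cells meet $J$, and by (4) they contribute at most $w+2w$. Hence $\int_Ju\le7w$. Summing over $i$ gives $\int q\le14/(1-e^{-1})<23$. ∎

**PROOF OF THEOREM 1 WHEN $k>B$:** Let $f^*$ be the density of $X^*$, and put $\kappa=\sqrt k/p(L)=\sqrt k\int e^{-V}$. Then

$$\sqrt k\,h(x)e^{-V(H(x))}=\kappa f^*(x).$$

Since $V''\le3k$ on $[L,\infty)$, we have $\kappa\ge\sqrt{\pi/6}$. By (6), $\kappa\le C_0$. Define

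$$\omega=\frac{3\kappa}{184C_0},\qquad\Pi=\binom nke^{-kG(z)} .$$

Then $\omega\le\frac12$, and property 3 of Lemma 1 gives $\Pi\le e^{-k(L+1)}\le1/n$.

We repeat the following trial until a value is accepted. A trial fails at any step where it does not continue.

> **(Choice)** Go to the main body with probability $1/2$, or to the tail with probability $1/(2n)$.
>
> **(Main body)** Choose $j\ge0$ with probability $\frac344^{-j}$, and draw a sample of level $j$. Continue with probability $\int q/23$. Draw $x$ with density proportional to $q$. Accept it with probability $\dfrac{h(x)}{u(x)}\cdot\dfrac{D_j(x)}{\overline D_j(x)}$.
>
> **(Tail)** Continue with probability $2n\omega\Pi$. Thin a Poisson process with rate $k(u-g)$ on $[0,z)$ down to rate $k(h-g)$, and continue if no point remains. By dynamic thinning, generate $k$ lifetimes conditioned to exceed $z$ and $n-k$ unconditioned lifetimes. If $K$ of these $n$ values exceed $z$, accept the $k$th largest with probability $1/\binom Kk$.

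By (8), the values accepted in the main body have subprobability density

$$\frac12\sum_{j\ge0}\frac34\,4^{-j}\,\frac{\sqrt k\,h(x)\,E\,D_j(x)}{23\,C_04^{-j}}=\omega f^*(x),\qquad0<x<z .$$

A trial reaches the dynamic thinning step of the tail with probability $\omega\binom nke^{-kH(z)}$. Let $X_1,\dots,X_n$ be an unconditioned sample, with $K$ values above $z$. The probability that the tail accepts a value in a Borel set $T$ is

$$\omega\binom nk\,E\left(\frac{1_{X^*\in T}\,1_{X_1,\dots,X_k>z}}{\binom Kk}\right)=\omega\,P(X^*\in T,\ X^*>z),$$

by symmetry among the subsets of size $k$. A trial therefore succeeds with probability $\omega$, which exceeds a universal positive constant, and the accepted value has density $f^*$.

The function $q$ is piecewise exponential with $O(m2^j)$ pieces. By Lemma 3, the main body takes expected time $O(m\sum_j4^{-j}2^j)=O(m)$.

The numbers $\kappa$, $\omega$ and $\Pi$ are computed only when the tail is entered. By (1), the tail then takes expected time $O(m+n(1+\lambda(H(z))))$, and it is entered with probability $1/(2n)$. Wald's identity and (3) complete the proof. ∎

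## 3. LOWER BOUNDS FOR $E(Q)$

The bounds of this section hold at one fixed $h$, even for a generator designed with that $h$ in mind. They use only that the generator is exact on all of $\mathcal D$.

Note first that $Q\ge1$ almost surely. Otherwise, for some $x$, the probability $P(X^*\le x)$ would be bounded away from zero over all $h$, and this fails for small constant $h$.

### 3.1. The Order of Magnitude

**THEOREM 2:** Let $h\in\mathcal D$ and $1\le k\le2n/3$. Every generator has the following properties.

(a) If $h$ is convex and $A(L)\ge10$, then
$$E(Q)\ge2^{-13}\,\Phi(A(L),k)-1-\lambda(L).$$

(b) If $h'$ is not almost everywhere zero on $[0,H^{-1}(L_0)]$, then $E(Q)\ge c\,k^{1/3}$ whenever $L\ge L_0$. Here $c>0$ depends only on $h$ and $L_0$.

Put $\chi(\sigma)=e^\sigma-1-\sigma$. Both parts come from one counting lemma.

**LEMMA 5:** Fix $M$ disjoint intervals, an integer $\nu\le M$, and numbers $y>0$ and $\sigma\ge0$. Suppose that for every set $T$ of $\nu$ of the intervals there is an $h_T\in\mathcal D$ that differs from $h$ only on the other $M-\nu$ intervals and satisfies $H_T(y)\le L-\sigma$. Then the output $X^*$ of any generator, run on $h$, satisfies

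$$P(X^*\le y,\ Q\le\nu)\le\binom M\nu e^{-k\chi(\sigma)} .$$

**PROOF OF LEMMA 5:** Fix the random input of the generator. A run with $Q\le\nu$ visits at most $\nu$ of the intervals, so it is also the run on some $h_T$.

Under $h_T$, the event $X^*\le y$ says that a binomial variable with mean at least $ke^\sigma$ is less than $k$. By Chernoff's bound, this has probability at most $e^{-k\chi(\sigma)}$. Sum over $T$. ∎

**PROOF OF THEOREM 2:** The *deficit* of an interval $(x,x']$ is $\int_x^{x'}(h-h(x'))$. Replacing $h$ by $h(x')$ on this interval keeps it in $\mathcal D$ and lowers its integral by the deficit.

Let $y=H^{-1}(L)$. Doerr [7] proved that a binomial $(n,p)$ variable with $0.29/n\le p<1$ strictly exceeds its mean with probability at least $1/4$. Taking $p=1-k/n$ gives $P(X^*\le y)\ge1/4$.

Now let $M\ge2$ be even, and suppose that $[0,y]$ contains $M$ disjoint intervals, each with deficit at least $\varepsilon$. Lemma 5 applies with $\nu=M/2$ and $\sigma=M\varepsilon/2$. If $k\chi(\sigma)\ge M+3$, its bound is less than $1/8$, so that $P(Q>M/2)>1/8$. We have shown that

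$$k\chi(M\varepsilon/2)\ge M+3\quad\Longrightarrow\quad E(Q)\ge M/16.\tag{11}$$

*Part (a).* Write $A=A(L)$, $I=I(L)$ and $\Phi=\Phi(A,k)$. Let $M$ be the largest even integer not exceeding $\Phi/512$. If $M<\max(I,2)$, then $\Phi/512<I+4$, and by (2) the asserted bound is negative. Assume therefore that $M\ge\max(I,2)$.

Since $A\ge10$ and $R_1\le1$, we have $\sum_{i=2}^I\sqrt{R_i}\ge\sqrt A/2$. By convexity, $h$ decreases at rate at least $R_i/\ell_i^2$ on $[z_{i-2},z_{i-1}]$, an interval of length at least $\ell_i/2$. Cut this interval into $m_i=\lfloor4M\sqrt{R_i/A}\rfloor$ equal parts, omitting it if $m_i=0$. Each part has deficit at least

$$\frac{R_i}{8m_i^2}\ge\varepsilon:=\frac A{128M^2},$$

and there are at least $2M-I\ge M$ parts in all. Thus $\sigma=A/(256M)$.

If $k\ge A$, then
$$k\chi(\sigma)\ge k\sigma^2/2=2^{-17}\Phi^3/M^2\ge1024M .$$
If $k\le A$, put $w=\log(eA/k)\ge1$. Then $\sigma\ge2w$, and
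$$k\chi(\sigma)\ge ke^w=eA\ge M+3 .$$
In both cases (11) gives $E(Q)\ge M/16\ge2^{-13}\Phi-1$.

*Part (b).* Put $y_0=H^{-1}(L_0)$. For some $\eta>0$, we have $-h'\ge\eta$ on a subset of $[0,y_0]$ of measure at least $2\eta y_0$. Cut $[0,y_0]$ into $M'=\lceil M/\eta\rceil$ equal intervals. At least $M$ of them have a fraction $\eta$ or more of their length in this subset. The deficit of such an interval $(x,x']$ is at least

$$\int_x^{x'}(w-x)(-h'(w))\,dw\ge\frac\eta2\Big(\frac{\eta y_0}{M'}\Big)^2\ge\frac{c'}{M^2},$$

where $c'>0$ depends only on $h$ and $L_0$. Since $\chi(\sigma)\ge\sigma^2/2$, condition (11) holds for every even $M\ge2$ up to a fixed multiple of $k^{1/3}$. The remaining bounded values of $k$ are covered by $Q\ge1$. ∎

**EXAMPLE:** *The median.* Suppose that $\lambda<\infty$ and that $h'$ is not almost everywhere zero below the median of $X$. Theorem 2(b) applies for large $n$, with $L_0$ slightly less than $\log2$. Together with Theorem 1, it shows that the optimal cost of the sample median has exact order $n^{1/3}$.

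**EXAMPLES:** *All ranks.* Fix $a>0$ and $0<b<1$. The three hazard rates below are convex, and the first two are examples from [5]. The symbol $\asymp$ allows constants depending on $a$ and $b$.

In the first and third rows, $R_i\asymp1$, while $H(z_i)\asymp i$ and $H(z_i)\asymp2^i$ respectively. In the second row, $R_i\asymp H(z_i)\asymp2^{(1-b)i}$. These relations give the middle column.

| $h(x)$ | order of $A(t)$ | optimal order for the maximum |
|---|---|---|
| $a/(1+x)$ | $(1+t)^2$ | $\log^2n/\log\log n$ |
| $a/(1+x^b)$ | $1+t$ | $\log n/\log\log n$ |
| $1+a/(1+x)$ | $\log^2(2+t)$ | $(\log\log n)^2/\log\log\log n$ |

In each case $A(4L+5)\asymp A(L)$ and $\lambda(4L+5)=O(\sqrt{A(L)})$. Also $\Phi(A,k)\ge A/\log(eA)$, so the terms involving $\lambda$ are negligible for large $L$.

Theorem 1 is therefore matched by Theorem 2(a) when $L$ is large, and by Theorem 2(b) with $L_0=\log(3/2)$ when $L$ is bounded. For these three laws, the optimal expected time and the optimal value of $E(Q)$ both have order $\Phi(A(L),k)$, uniformly over $1\le k\le2n/3$.

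**REMARK:** Thinning alone cannot attain $n^{1/3}$. Take $n$ independent unit-rate Poisson processes in the quadrant. Let $X_i(h)$ be the least abscissa of a point of the $i$th process under the graph of $h$. Consider any generator that, for every $h\in\mathcal D$, almost surely returns the median of the $X_i(h)$, whatever bounds it uses to skip evaluations. If $h'$ is not almost everywhere zero below the median of $X$, then $E(Q)\ge c\sqrt n$ for large $n$.

To prove this, fix $y_0$ and $y_1$ on either side of the median of $X$, with $h'$ not almost everywhere zero on $[0,y_0]$. The proof of Theorem 2(b) gives $M=\lfloor\sqrt n\rfloor$ disjoint intervals in $[0,y_0]$ with deficits at least $c'/n$. Let $h_J$ be $h$ lowered on one such interval $J$.

The events $\{X_i(h)\le y_0,\ X_i(h_J)>y_1\}$ are independent, and each has probability at least $e^{-H(y_1)}(1-e^{-c'/n})$. So at least one of them occurs with probability bounded away from zero. With probability tending to one, the sample median under $h$ lies in $(y_0,y_1)$. When both things happen, the outputs under $h$ and $h_J$ differ, so $J$ must have been visited. Summing over $J$ proves the claim.

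**REMARK:** Monotonicity matters. Suppose that a generator is exact for all hazard rates with values in $[\frac12,1]$, and run it on $h\equiv1$. Cut $[0,L]$ into $M$ equal intervals, on each of which $h$ may be lowered to $\frac12$. The argument for (11) applies with $\sigma=L/4$. It shows that $E(Q)$ has order at least $n^{1/4}$ for the maximum and at least $n$ for the median.

### 3.2. The Exact Constant for the Pareto Maximum

**THEOREM 3:** Let $k=1$ and $h(x)=a/(1+x)$, with $a>0$ fixed. As $n\to\infty$, the infimum of $E(Q)$ over all generators is

$$(1+o(1))\,\frac{\log^2n}{4a\log\log n}.$$

**PROOF:** Here $L=\log n$. Measure the width of an interval in the coordinate $\log(1+x)=H(x)/a$. An interval of width $w$ has area $a(e^w-1)(1-e^{-w})$ and deficit $a\varphi(w)$, where $\varphi(w)=w-1+e^{-w}$. The function $\varphi$ is convex and bounded by $w^2/2$, and it is asymptotic to $w^2/2$ as $w\to0$. Fix $\eta\in(0,1)$.

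*Upper bound.* Use squeezed thinning with a fixed mesh of

$$m=\left\lceil\frac{(1+\eta)L^2}{4a\log L}\right\rceil$$

cells of equal width, ending at the point $z$ where $a\log(1+z)=L+2$. By Lemma 2, this method is exact on all of $\mathcal D$. At the Pareto hazard rate,

$$\delta\le\frac{(L+2)^2}{2am}=\frac{2+o(1)}{1+\eta}\log L,\qquad\Delta=O(\log L),$$

and $N(z)=O(L)$ by (1). Hence

$$E(Q)\le m+1+4\Delta e^\delta+N(z)=(1+o(1))\,m .$$

*Lower bound.* Let $H(y)=L+\sqrt{\log L}$, so that $P(X^*\le y)\to1$. Cut $(0,y]$ into $M=\lceil L^3\rceil$ intervals of equal width, and put

$$\nu=\left\lfloor\frac{(1-\eta)L^2}{4a\log L}\right\rfloor .$$

For any set $T$ of $\nu$ intervals, the other intervals form at most $\nu+1$ runs. These runs have total width $w=(1-\nu/M)H(y)/a\sim L/a$. Define $h_T$ by lowering $h$ on each run to its value at the right end of the run. By convexity of $\varphi$, the total deficit is at least

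$$a(\nu+1)\,\varphi\Big(\frac w{\nu+1}\Big)\sim\frac{L^2}{2a\nu}\sim\frac{2\log L}{1-\eta}.$$

Lemma 5 therefore applies with $\chi(\sigma)=L^{2/(1-\eta)+o(1)}$. On the other hand, $\log\binom M\nu\le\nu\log M=O(L^2)$. Thus $P(X^*\le y,\ Q\le\nu)\to0$ uniformly over all generators, and $E(Q)\ge(1-o(1))\,\nu$.

Letting $\eta\to0$ in both bounds completes the proof. ∎

## REFERENCES

[1] Bringmann, K., and Panagiotou, K., "Efficient Sampling Methods for Discrete Distributions," *Algorithmica*, **79**, 484–508 (2017).

[2] Ceperley, D. M., and Dewing, M., "The Penalty Method for Random Walks with Uncertain Energies," *Journal of Chemical Physics*, **110**, 9812–9820 (1999).

[3] Chewi, S., Gerber, P. R., Lu, C., Le Gouic, T., and Rigollet, P., "Rejection Sampling from Shape-Constrained Distributions in Sublinear Time," *Proceedings of Machine Learning Research*, **151**, 2249–2265 (2022).

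[4] Devroye, L., "Generating the Maximum of Independent Identically Distributed Random Variables," *Computers and Mathematics with Applications*, **6**, 305–315 (1980).

[5] Devroye, L., "The Analysis of Some Algorithms for Generating Random Variates with a Given Hazard Rate," *Naval Research Logistics Quarterly*, **33**, 281–292 (1986).

[6] Devroye, L., *Non-Uniform Random Variate Generation*, Springer, New York, 1986.

[7] Doerr, B., "An Elementary Analysis of the Probability That a Binomial Random Variable Exceeds Its Expectation," *Statistics and Probability Letters*, **139**, 67–74 (2018).

[8] Hörmann, W., and Derflinger, G., "Fast Generation of Order Statistics," *ACM Transactions on Modeling and Computer Simulation*, **12**, 83–93 (2002).

[9] Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O., and Roberts, G. O., "Simulating Events of Unknown Probabilities via Reverse Time Martingales," *Random Structures and Algorithms*, **38**, 441–452 (2011).

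[10] Lewis, P. A. W., and Shedler, G. S., "Simulation of Nonhomogeneous Poisson Processes by Thinning," *Naval Research Logistics Quarterly*, **26**, 403–413 (1979).

[11] Nacu, Ş., and Peres, Y., "Fast Simulation of New Coins from Old," *Annals of Applied Probability*, **15**, 93–115 (2005).

[12] Novak, E., "Quadrature Formulas for Monotone Functions," *Proceedings of the American Mathematical Society*, **115**, 59–68 (1992).

[13] Rhee, C.-H., and Glynn, P. W., "Unbiased Estimation with Square Root Convergence for SDE Models," *Operations Research*, **63**, 1026–1043 (2015).
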